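\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\px}{\mathsf{x}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\pl}{\mathsf{l}}
\newcommand{\ps}{\mathsf{s}}
\newcommand{\py}{\mathsf{y}}

\title{On the Best Worst-Case Exponent of Projected Primal-Dual Dynamics
over Continuous Riemannian Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A saddle-point problem can be solved by a projected dynamical system that
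relaxes, with gain $\beta$, towards a projected gradient step. Bansode et al.\
proposed to take this step in a Riemannian metric, and stated a convergence
exponent that saturates at $\beta/2$. This paper asks how much any metric can
achieve. The problems considered have a strongly convex cost with Lipschitz
gradient and condition number $\kappa$, and linear inequality constraints of full
row rank. The step size and a continuous metric may be chosen with complete
knowledge of the problem. In the worst case over problems of all dimensions, the
best exponent is proved to be $\beta(\frac12+\kappa^{-1/2}+O(\kappa^{-3/4}))$.
The Euclidean metric with a large step size already attains both leading terms.
The obstruction is a single problem that is slow for all continuous metrics at
once. Its cost can be taken infinitely differentiable if only constant metrics
are admitted. For the family of metrics of Bansode et al., the best worst-case
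exponent is found exactly for every $\kappa>1$: it is
$\beta(\frac12+\frac{\sqrt\kappa}{\kappa+1})$, the same as for the Euclidean metric.
\end{abstract}

\section{Introduction}
Primal-dual dynamics (PD dynamics) go back to Arrow, Hurwicz and Uzawa
\cite{ahu}. For inequality constraints, their asymptotic stability is treated in
\cite{feijer,cherukuri}. Global exponential stability has mostly been obtained
from augmented Lagrangians, in \cite{quli,dhingra} and more recently in
\cite{opj,sppid}. A different route is the globally projected dynamical system
of \cite{friesz}. It is exponentially stable for strongly monotone Lipschitz maps
and suitable step sizes \cite{gao}, and gap functions \cite{fukushima} serve as
its Lyapunov functions \cite{pp}. Rates for the related proximal gradient
dynamics, with no restriction to small steps, are given in \cite{gdb}.

These works certify that some rate is achieved. Less is known about rates that
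cannot be achieved. In \cite{tang}, an augmented PD dynamics is shown to lose
global exponential stability when the constraints are linearly dependent. Tight
rate estimates for equality constraints are the subject of \cite{oj}.
Linearization gives limits for unconstrained flows in \cite{mj}. It is also used
in \cite{br} to show that best-response dynamics in certain concave games have an
exponent of only half their relaxation speed. None of these results bounds what a
general metric can do for inequality constrained PD dynamics.

\subsection{Motivation and contribution}
Bansode, Chinde, Wagh, Pasumarthy and Singh \cite{source,sequel} minimize $f(x)$
subject to $Ax\le b$ by the dynamics
\begin{equation}\label{pd}
\dot z=\beta\{P^R_\Omega[z-\alpha R^{-1}G(z)]-z\},\qquad
G(z)=\begin{bmatrix}\nabla f(x)+A^T\lambda\\ b-Ax\end{bmatrix},\quad z=(x,\lambda),
\end{equation}
where $P^R_\Omega$ is the projection in the metric $R$. Their metric is
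\begin{equation}\label{Rk}
R_k=\begin{bmatrix}kI&A^T\\ A&kI\end{bmatrix}^{-1},\qquad k>\norm{A}.
\end{equation}
They state the exponent $\beta\min\{1,\alpha\nu\}/2$, where $\nu$ is a
monotonicity constant, and they observe faster convergence on quadratic examples
as $k$ grows. The gain $\beta$ only sets the unit of time, so the quantity to
improve is the factor $1/2$. It is natural to ask whether a sharper proof, a larger
$k$ or a different metric can improve it. The answer is expressed through
\[
\rho_*(\kappa)=\frac12+\frac{\sqrt\kappa}{\kappa+1}.
\]
Under Assumptions \ref{a1} and \ref{a2} below, the contributions are as follows.
\begin{itemize}
\item Every exponent below $\beta\rho_*(\kappa)$ is attained by any constant
metric once $\alpha$ is large, and by $R_k$ once $k$ is large (Theorem \ref{fast}).
\item For each $\kappa>1$ there is one problem, of high dimension, on which no
continuous Riemannian metric and no step size give more than
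$\beta(\rho_*(\kappa)+C\kappa^{-3/4})$ (Theorem \ref{main}). This is the main
result. Continuity of the metric at the saddle point cannot be dropped
(Remark \ref{disc}).
\item For the metrics \eqref{Rk} the error term can be removed: their best
worst-case exponent, over all dimensions, is exactly $\beta\rho_*(\kappa)$
(Theorem \ref{exact}).
\end{itemize}
The Lyapunov function below is built from the regularized gap function of
\cite{fukushima} and a cross term like that of \cite{quli}, applied here to
velocities. The slow examples are obtained by choosing a trajectory first and
fitting a cost to it, as in smooth convex interpolation \cite{thg}. Cyclically
symmetric trajectories were used in this way for the heavy-ball method in
\cite{gtd}. The new step is the identity \eqref{key}: to first order, the
diagonal entries of a metric only make the slow trajectory easier to fit, and the
off-diagonal entry is negligible.

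\subsection{Notations and preliminaries}
The Euclidean and operator norms are written $\norm{\cdot}$, and
$\norm{v}_R^2=v^TRv$. Vector inequalities are componentwise. A vector in
$\R^{n+m}$ has blocks $v_x,v_\lambda$, and a matrix has blocks
$R_{11},R_{12},R_{21},R_{22}$. A metric is a map $z\mapsto R(z)$ into the
symmetric positive definite matrices. For a non-constant metric, $R$ in
\eqref{pd} means $R(z)$, and $P^R_\Omega[u]=\arg\min_{v\in\Omega}\norm{u-v}_R$.
The class $\F_{\mu,L}$ consists of the $\mu$-strongly convex functions with
$L$-Lipschitz gradient, and $\kappa=L/\mu$.

\begin{proposition}[{\cite[Theorem 2.1.12]{nesterov}}]\label{coco}
If $f\in\F_{\mu,L}$, $\xi=x-x'$ and $\pi=\nabla f(x)-\nabla f(x')$, then
$(\mu+L)\ip{\pi}{\xi}\ge\mu L\norm{\xi}^2+\norm{\pi}^2$.
\end{proposition}

\section{Projected primal-dual dynamics as a complementarity system}
Consider the problem of minimizing $f(x)$ over $x\in\R^n$ subject to $Ax\le b$.
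\begin{assumption}\label{a1}
$f\in\F_{\mu,L}$ with $0<\mu\le L$.
\end{assumption}
\begin{assumption}\label{a2}
$A\in\R^{m\times n}$ and $q_1I\le AA^T\le q_2I$ with $q_1>0$.
\end{assumption}
There is then a unique KKT point $z^*=(x^*,\lambda^*)$. Throughout,
$\Omega=\R^n\times\R^m_{\ge0}$.

\begin{remark}
Only the multipliers are projected, as is specified in \cite{sequel}. If $x$ were
also projected onto $\{Ax\le b\}$, every $(x^*,\lambda)$ with
$0\le\lambda\le\lambda^*$ would be an equilibrium. The stability theorem of
\cite{source} is not used here. Its proof needs $R^{-1}G$ to be strongly monotone
in the inner product of $R$, but the pairing in question equals
$\ip{G(z_1)-G(z_2)}{z_1-z_2}$, which vanishes when $x_1=x_2$.
\end{remark}

\begin{definition}
The exponent $\varrho(R,\alpha)$ of \eqref{pd}, in units of $\beta$, is the
supremum of the $\rho\ge0$ for which there is an $M$ such that every solution with
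$z(0)\in\Omega$ satisfies
\begin{equation}\label{ges}
\norm{z(t)-z^*}\le Me^{-\beta\rho t}\norm{z(0)-z^*},\qquad t\ge0 .
\end{equation}
It is zero if there is no such $\rho$.
\end{definition}

\subsection{Normalization}
Rescaling time and replacing $R$ by $R/\alpha$ gives $\alpha=\beta=1$. The
optimality conditions of the projection then show that \eqref{pd} is equivalent to
\begin{equation}\label{cs}
R\dot z+G(z)=(0,s),\qquad y=\lambda+\dot\lambda,\qquad
s\ge0,\quad y\ge0,\quad \ip{s}{y}=0 .
\end{equation}
For $c_1,c_2>0$, multiply $f$ by $c_1$, the pair $(A,b)$ by $c_2$, and $\lambda$
by $c_1/c_2$. This preserves the form \eqref{cs} and the exponent, and it changes
the metric by
\begin{equation}\label{scale}
(R_{11},R_{12},R_{22})\mapsto(c_1R_{11},\,c_2R_{12},\,c_2^2R_{22}/c_1).
\end{equation}
All proofs therefore assume that $\alpha=\beta=1$, $\mu=\delta$ and $L=1/\delta$,
where $\delta=\kappa^{-1/2}$. They also use the abbreviations
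\[
\epsilon=\rho-\tfrac12,\qquad \sigma=1-\rho,\qquad
\epsilon_*=\rho_*(\kappa)-\tfrac12=\delta/(1+\delta^2).
\]

\subsection{Stability analysis}
\begin{theorem}\label{fast}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\rho<\rho_*(\kappa)$ and
$\chi\ge1$. There is an $r_0>0$, depending only on $\rho,\chi,\mu,L,q_1,q_2$, such
that $\varrho(R,\alpha)\ge\rho$ for every constant metric with
$\norm{R}\norm{R^{-1}}\le\chi$ and $\norm{R}\le r_0\alpha$.
\end{theorem}
\begin{proof}
Let $r=\norm{R}\le1$. It suffices to prove $\varrho\ge\rho-O(r)$ for small $r$
when $0<\epsilon<\epsilon_*$. Implied constants, and the positive constants
denoted by $c$, depend only on the listed parameters. Put
\[
\tilde z=z-z^*=(\xi,\tilde\lambda),\quad \pi=\nabla f(x)-\nabla f(x^*),\quad
s^*=b-Ax^*,\quad \tilde s=s-s^*,\quad \mathcal D=\ddt+2\rho .
\]
Then
\begin{equation}\label{err}
R\dot z+(\pi+A^T\tilde\lambda,\,-A\xi)=(0,\tilde s).
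\end{equation}
The vector field is Lipschitz, so $\dot z,\pi,s,y$ are locally Lipschitz in $t$.
The following computations hold for almost every $t$. If $\dot s_i\ne0$, then
$s_i>0$, so $y_i$ vanishes near $t$. Hence $\ip{\dot s}{y}=\ip{\dot s}{\dot y}=0$.
Let $\Phi=\ip{\tilde s}{\lambda}$ and $Q=\ip{\dot\pi}{\dot x}$. Then
$Q\ge\delta\norm{\dot x}^2$ and
$\ip{\tilde s}{\dot\lambda}=-\ip{s^*}{y}-\Phi\le-\Phi$.

\emph{Step 1: a modified gap function.}
Pairing the derivative of \eqref{err} with $\dot z$ gives
\begin{equation}\label{energy}
\ddt\tfrac12\norm{\dot z}_R^2+Q=\ip{\dot s}{\dot\lambda}=-\ip{\dot s}{\lambda},
\qquad\text{so}\qquad
\ddt\big(\Phi+\tfrac12\norm{\dot z}_R^2\big)\le-\Phi-Q .
\end{equation}
Substituting $\tilde s=(R\dot z)_\lambda-A\xi$ and
$A^T\dot\lambda=-\dot\pi-(R\ddot z)_x$ in $\ip{\tilde s}{\dot\lambda}$ gives
\begin{equation}\label{virial}
\ip{\xi}{\dot\pi}+\ddt\ip{\xi}{(R\dot z)_x}
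=\ip{\tilde s}{\dot\lambda}+\ip{(R\dot z)_x}{\dot x}-\ip{(R\dot z)_\lambda}{\dot\lambda}
\le-\Phi+r\norm{\dot z}^2 .
\end{equation}
By Proposition \ref{coco}, $\norm{\dot x}^2+\norm{\dot\pi}^2\le Q/\epsilon_*$. Therefore
\[
0\le\norm{\dot x+2\rho\xi+\dot\pi}^2
\le(2+1/\epsilon_*)Q+4\rho\ip{\xi}{\dot\pi}+2\rho\,\mathcal D\norm{\xi}^2 .
\]
Multiplying by $\epsilon/(2\rho)$ and putting
$\eta=(1-\epsilon/\epsilon_*)/(2\rho)>0$ yields
\begin{equation}\label{square}
-Q\le-\eta Q+2\epsilon\ip{\xi}{\dot\pi}+\epsilon\,\mathcal D\norm{\xi}^2 .
\end{equation}
Define
$W=\Phi+\frac12\norm{\dot z}_R^2+2\epsilon\ip{\xi}{(R\dot z)_x}-\epsilon\norm{\xi}^2$.
When \eqref{energy}--\eqref{square} are combined, $\Phi$ receives the coefficient
$2\rho-1-2\epsilon=0$, and so
\begin{equation}\label{W}
\mathcal DW\le-\eta\delta\norm{\dot x}^2+O(r)(\norm{\dot z}^2+\norm{\xi}^2).
\end{equation}

\emph{Step 2: a cross term.}
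Let $Z=\ip{A\dot x}{\dot\lambda}+\frac12\norm{\dot z}_R^2$. Pair the derivative of
\eqref{err} with $\ddot z$, and use
$\ip{\dot s}{\ddot\lambda}=-\ip{\dot s}{\dot\lambda}$ and \eqref{energy}. The result is
\[
\dot Z=-\norm{\ddot z}_R^2-Q-\ip{\dot\pi}{\ddot x}+2\ip{A\dot x}{\ddot\lambda}.
\]
Since $\norm{\dot\pi}\le\norm{\dot x}/\delta$, it follows that
$r\dot Z\le-cr^2\norm{\ddot z}^2+O(\norm{\dot x}^2)$. Moreover,
$\sqrt{q_1}\norm{\dot\lambda}\le\norm{\dot\pi}+r\norm{\ddot z}$. Hence
\begin{equation}\label{Z}
\mathcal D(rZ)\le-c\norm{\dot\lambda}^2+O(\norm{\dot x}^2)+O(r)\norm{\dot z}^2 .
\end{equation}

\emph{Step 3: the Lyapunov function.}
Let $\mathcal V=W+\vartheta rZ$, where $\vartheta>0$ is small and independent of
$r$. For small $r$, \eqref{W} and \eqref{Z} give
$\mathcal D\mathcal V\le O(r)\norm{\xi}^2$. By \eqref{err} and complementarity,
\[
\Phi=\ip{\pi}{\xi}+\ip{R\dot z}{\tilde z}+\ip{s}{\lambda^*},\qquad
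0\le\ip{s}{\lambda^*}\le-\ip{\tilde s}{y-\lambda^*},\qquad
\norm{\tilde z}=O(\norm{\xi}+r\norm{\dot z}).
\]
Since $\epsilon<\delta$, for small $\vartheta$ and $r$ this gives
\[
\mathcal V\ge(\delta-\epsilon)\norm{\xi}^2+cr\norm{\dot z}^2
-O(r)\norm{\dot z}(\norm{\xi}+r\norm{\dot z})\ge c\norm{\tilde z}^2 .
\]
Thus $\dot{\mathcal V}\le-(2\rho-O(r))\mathcal V$. Finally, $\dot z$, $\tilde s$
and $y-\lambda^*$ are Lipschitz functions of $z$ that vanish at $z^*$. So
$\mathcal V\le M_R\norm{\tilde z}^2$ for some $M_R$, and the claim follows.
\end{proof}

The theorem covers $R=I$ with large $\alpha$, and $R_k$ with fixed $\alpha$ and
large $k$. For a quadratic cost, a linear change of $x$ makes $\kappa=1$, and
$\rho_*(1)=1$. Quadratic examples therefore cannot reveal the obstruction of the
next section.

\section{Limits of the dynamics over a Riemannian manifold}
Let $\kappa>1$, $n=m$, $A=-I$ and $b=0$. Let $\F^0$ be the set of
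$f\in\F_{\delta,1/\delta}$ with $f(0)=0$ and $\nabla f(0)=0$. For these costs
$z^*=0$, and \eqref{cs} consists of $p=\nabla f(x)$ together with
\begin{equation}\label{sys}
p=\lambda-(R\dot z)_x,\qquad s=x+(R\dot z)_\lambda\ge0,\qquad
y=\lambda+\dot\lambda\ge0,\qquad \ip{s}{y}=0 .
\end{equation}
A constant metric is called \emph{$\rho$-slow} if its exponent is at most $\rho$
for some $f\in\F^0$. To prove slowness, a nonzero solution of \eqref{sys} with
$\lambda\ge0$ is constructed for which $e^{\rho t}z(t)$ is periodic, and a cost is
then fitted to it. Section \ref{one} merges the costs for different metrics into
one cost.

\subsection{Fitting a cost to a trajectory}
\begin{lemma}\label{fit}
Let $x,p:\R\to\R^m$ be $C^1$ curves that tend to $0$ as $t\to\infty$. Put
$V=x-\delta p$ and $U=p-\delta x$. Suppose that for some $\rho\ge\frac12$ and
$\gamma_0\ge0$,
\begin{equation}\label{kernel}
e^{\rho(t+\tau)}\ip{\dot V(t)}{\dot U(\tau)}
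\ge\gamma_0\big(\mathbf 1_{|t-\tau|\le1}-\tfrac17\big)\qquad\text{for all }t,\tau .
\end{equation}
Then there is an $f\in\F^0$ with $\nabla f(x(t))=p(t)$ for all $t$.
\end{lemma}
\begin{proof}
Let $\Psi$ be a primitive of $\ip{V}{\dot U}$. Then
\[
\Psi(\tau)-\Psi(t)-\ip{V(t)}{U(\tau)-U(t)}
=\int_t^\tau\!\!\int_t^{u}\ip{\dot V(u')}{\dot U(u)}\,du'\,du .
\]
Let $t_1=\min\{t,\tau\}$ and $t_2=\max\{t,\tau\}$. For either order of $t$ and
$\tau$, the right side is a positively oriented integral over one triangular half
of $[t_1,t_2]^2$. The part where $u,u'\le t_1+1$ carries at least the fraction
$(1-e^{-\rho})^2>1/7$ of the weight $e^{-\rho(u+u')}$. By \eqref{kernel}, the
integral is nonnegative.

Hence $F(u)=\sup_t\{\Psi(t)+\ip{V(t)}{u-U(t)}\}$ is a closed proper convex
function with $V(t)\in\partial F(U(t))$. The conjugate $H$ of
$F+\frac\delta2\norm{\cdot}^2$ is convex with $(1/\delta)$-Lipschitz gradient.
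Since $V+\delta U=(1-\delta^2)x$, it satisfies $\nabla H((1-\delta^2)x(t))=U(t)$.
So
\[
f(x)=\tfrac\delta2\norm{x}^2+H((1-\delta^2)x)/(1-\delta^2)
\]
lies in $\F_{\delta,1/\delta}$ and has $\nabla f(x(t))=p(t)$. Letting
$t\to\infty$ gives $\nabla f(0)=0$. It remains to subtract $f(0)$.
\end{proof}

\subsection{Trajectories for metrics with scalar blocks}
Let $R_{ij}=r_{ij}I$ with $r_{11},r_{22}\le2$ and $|r_{12}|\le\frac12$, and let
$\frac12<\rho<1$. All coordinates of the trajectory will follow the same scalar
\emph{profile}, at staggered times. Differentiation of $e^{-\rho t}g(t)$ acts on
the profile $g$ as $D=\ddt-\rho$. The adjoint of $D$ is $D^*=-\ddt-\rho$, and its
Fourier symbol is $w=i\omega-\rho$. In accordance with \eqref{sys}, profiles
$\py,\ps$ of $y,s$ determine the profiles of $\lambda,x,p$:
\begin{equation}\label{prof}
\pl=(1+D)^{-1}\py,\qquad \px=(1+r_{12}D)^{-1}(\ps-r_{22}D\pl),\qquad
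\pp=\pl-r_{11}D\px-r_{12}D\pl .
\end{equation}
Here $(1+cD)^{-1}g(t)=\int_0^\infty e^{-(1-c\rho)u}g(t-cu)\,du$. Write
\[
[g_1,g_2](\theta)=\int_\R g_1(t)g_2(t+\theta)\,dt,\qquad
\Gamma=[D\px-\delta D\pp,\ D\pp-\delta D\px].
\]

\begin{lemma}\label{real}
Let $\py,\ps\ge0$ be smooth and supported in $(-\infty,0]$ and $[0,\infty)$,
respectively. Suppose that their derivatives of orders $0$ to $3$ are bounded by
$\Lambda e^{-\gamma|t|}$, where $0<\gamma\le\sigma/2$. For $P\ge2$ and $N\ge1$
there is a smooth solution of \eqref{sys} in dimension $N$, with $\lambda\ge0$,
such that $e^{\rho t}(x,\lambda,p)$ is $P$-periodic and the following holds. If
$v_1,v_2$ are among $\dot x,\ddot x,\dot\lambda,\ddot\lambda,\dot p$, and
$g_1,g_2$ are the corresponding profiles among $D\px,D^2\px,D\pl,D^2\pl,D\pp$, then
\[
\big|e^{\rho(t+\tau)}\ip{v_1(t)}{v_2(\tau)}-[g_1,g_2](\theta)\big|
\le C_\gamma\Lambda^2\big(e^{-\gamma P/8}+P^2/N\big),
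\]
where $\theta\equiv\tau-t \pmod P$ and $|\theta|\le P/2$.
\end{lemma}
\begin{proof}
Multiply $\py$ and $\ps$ by $\psi(t/P)$, where $0\le\psi\le1$ is a fixed smooth
function that equals $1$ on $[-\frac14,\frac14]$ and is supported in
$(-\frac12,\frac12)$. Apply \eqref{prof}. To each resulting profile $g$ associate
the curve
\[
e^{-\rho t}\sqrt{P/N}\,\Big(\sum_{j\in\mathbb Z}g(t-iP/N+jP)\Big)_{i=1}^N .
\]
This map is linear, preserves nonnegativity and turns $D$ into $\ddt$. The
periodized $\py$ and $\ps$ have zero product. Hence \eqref{sys} holds.

Both inverses in \eqref{prof} preserve bounds of the form $e^{-\gamma'|t|}$,
$0\le\gamma'\le\gamma$, up to a factor $C_\gamma$. So the listed profiles and
their first derivatives are bounded by $C_\gamma\Lambda e^{-\gamma|t|}$, and the
cutoff changes them by at most $C_\gamma\Lambda e^{-\gamma P/8}e^{-\gamma|t|/2}$.
The weighted inner product is a Riemann sum over one period. It differs by at
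most $C_\gamma\Lambda^2P^2/N$ from $\sum_j[g_1,g_2](\theta+jP)$, formed with the
profiles after the cutoff. Removing the cutoff and the terms with $j\ne0$ changes
this sum by at most $C_\gamma\Lambda^2e^{-\gamma P/8}$.
\end{proof}

The basic profiles describe a multiplier that rests until time $0$ and then decays
like $e^{-t}$ while its constraint is slack:
\[
\py_0=e^{\rho t}\mathbf 1_{t<0},\qquad
\pl_0=e^{\rho t}\mathbf 1_{t<0}+e^{-\sigma t}\mathbf 1_{t\ge0},\qquad
\ps_0=\frac{e^{-\sigma t}-e^{-\rho t}}{2\epsilon}\mathbf 1_{t\ge0}.
\]

\begin{lemma}\label{corr}
Let $K_0(\theta)=e^{-\sigma|\theta|}/(2\sigma)$. Then $D\pl_0=D^*\ps_0$,
$[D\pl_0,D\pl_0]=[D\ps_0,D\ps_0]=K_0$ and $[D\ps_0,D\pl_0]\ge2\epsilon K_0$.
\end{lemma}
\begin{proof}
Both $D\pl_0$ and $D^*\ps_0$ equal $-e^{-\sigma t}\mathbf 1_{t>0}$, whose
autocorrelation is $K_0$. The symbols of $D$ and $D^*$ have equal modulus, so
$D\ps_0$ has the same autocorrelation. Next,
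$D\ps_0=(2\rho e^{-\rho t}-e^{-\sigma t})\mathbf 1_{t>0}/(2\epsilon)$.
Integration, with $1-4\rho\sigma=4\epsilon^2$, gives
\[
[D\ps_0,D\pl_0](\theta)=2\epsilon K_0(\theta)
+\frac\rho\epsilon\big(e^{-\sigma|\theta|}-e^{-\rho|\theta|}\big)\mathbf 1_{\theta<0}.
\]
The last term is nonnegative because $\sigma<\rho$.
\end{proof}

\begin{proposition}\label{scalar}
For $\rho_*(\kappa)<\rho<1$ there are $\eta>0$ and $m$ such that every metric on
$\R^{2m}$ with blocks $R_{ij}=r_{ij}I$ and $r_{11}\le\eta r_{22}$, of any size, is
$\rho$-slow.
\end{proposition}
\begin{proof}
Fix $\bar r$ with $\delta/\rho<\bar r<1/\rho$. Note that
$|r_{12}|\le\sqrt\eta\,r_{22}$.

\emph{Case $r_{22}\ge\bar r$.} For small $\eta$, the polynomial
$1-ur_{22}/\delta+u^2(r_{11}r_{22}-r_{12}^2)$ is at most
$1-\rho\bar r/\delta+\eta<0$ at $u=\rho\bar r/r_{22}\le\rho$. It therefore has a
smaller positive root $u$, and $|ur_{12}|\le\sqrt\eta<1$. Take
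$f=\norm{x}^2/(2\delta)$. Then $\lambda_i=e^{-ut}$ and
$x_i=ur_{22}e^{-ut}/(1-ur_{12})$ define a solution with $s=0$.

\emph{Case $r_{22}\le\bar r$.} Let $J=(1+r_{22}D^*)^{-1}$, that is,
\[
Jg(t)=\int_0^\infty e^{-(1-r_{22}\rho)u}g(t+r_{22}u)\,du .
\]
This operator preserves nonnegativity and support in $(-\infty,0]$. First set
$r_{11}=r_{12}=0$ in \eqref{prof}, and take $\py=J\py_0$ and $\ps=\ps_0$. Then
$\pp=J\pl_0$ and $\px=\ps_0-r_{22}JD^*\ps_0=J\ps_0$. By Lemma \ref{corr},
\[
\Gamma=JJ^*[D\ps_0-\delta D\pl_0,\ D\pl_0-\delta D\ps_0]
\ge2\big(\epsilon(1+\delta^2)-\delta\big)JJ^*K_0 .
\]
The coefficient is positive because $\epsilon>\epsilon_*$. The operator $JJ^*$ is
convolution with a two-sided exponential of mass at least $1$ and decay rate at
least $1/\bar r-\rho$. So $\Gamma\ge\gamma_0\mathbf 1_{[-1,1]}$ for some
$\gamma_0>0$ independent of $r_{22}$.

Three approximations follow, each uniform in $r_{22}\le\bar r$. First, replace
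$\py_0$ and $\ps_0$ by nonnegative smooth functions with compact support in the
same half-lines, close to them in $L^2$ and $H^1$, respectively. This is possible
because $\ps_0(0)=0$. It changes $D\px$ and $D\pp$ little in $L^2$, since $J$ and
$r_{22}DJ$ are uniformly bounded on $L^2$. Second, restore $r_{11}$ and $r_{12}$.
With the smooth data fixed, this changes $D\px$ and $D\pp$ by $O(\sqrt\eta)$ in
$L^2$. Third, apply Lemma \ref{real} with
$\gamma=\frac12\min\{\sigma,1/\bar r-\rho\}$, with $P$ large and then $N=m$ large.
The total error in $\Gamma$ can be made less than $\gamma_0/7$, and
Lemma \ref{fit} supplies the cost.
\end{proof}

\subsection{Arbitrary constant metrics}
Large and small metrics are slow for different reasons.

\begin{lemma}\label{large}
If $\delta\le1/250$ and $\norm{R}\ge100\delta$, then $R$ is $\frac12$-slow.
\end{lemma}
\begin{proof}
Put $u=50\delta/\norm{R}\le\frac12$ and $T=uR$, so that
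$\norm{T}=50\delta\le\frac15$. Split a unit top eigenvector of $T$ into the
positive and negative parts of its two blocks. The norms of the four parts sum to
at most $2$. So there is a unit vector $\zeta=(s_0,\lambda_0)\ge0$, with one block
zero, such that $\norm{\zeta}_T\ge\frac12\norm{T}^{1/2}$.

Let $z_0=(x_0,\lambda_0)$ solve $z_0=\zeta+((Tz_0)_\lambda,0)$, and let
$p_0=\lambda_0+(Tz_0)_x$. Then $e^{-ut}(z_0,p_0)$ solves \eqref{sys}. Moreover,
$\norm{z_0},\norm{p_0}\le\frac54$ and $\norm{z_0-\zeta}\le\frac14$. Since
$\ip{s_0}{\lambda_0}=0$,
\[
\ip{p_0}{x_0}=\norm{z_0}_T^2\ge\tfrac1{16}\norm{T}=\tfrac{25}8\delta
\ge\delta(\norm{x_0}^2+\norm{p_0}^2).
\]
Hence $\ip{x_0-\delta p_0}{p_0-\delta x_0}\ge0$, and Lemma \ref{fit} applies with
$\gamma_0=0$.
\end{proof}

\begin{proposition}\label{small}
There are absolute constants $C_0,\delta_0>0$ with the following property. For
each $\delta\le\delta_0$ there is an $m$ such that every constant metric on
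$\R^{2m}$ with $\norm{R}\le100\delta$ is
$(\frac12+\delta+2C_0\delta^{3/2})$-slow.
\end{proposition}
\begin{proof}
Put $h=\delta^{1/2}$ and $P=\delta^{-1/4}$, and let $\rho$ range over
\[
\mathcal I=\big[\tfrac12+\delta+C_0\delta^{3/2},\ \tfrac12+\delta+2C_0\delta^{3/2}\big].
\]
The constant $C_0$ is fixed at the end. Take $\delta_0$ small in terms of $C_0$,
so that $\epsilon\le2\delta$ and $\sigma\ge\frac13$. All implied constants are
then absolute and independent of $C_0$. For a curve $v$, write
$|v|_\rho=\sup_te^{\rho t}\norm{v(t)}$.

\emph{Step 1: scalar blocks.}
Let $\bar R=(r_{ij})$ be a positive definite $2\times2$ matrix of norm at most
$100\delta$. Let $\varphi$ be a fixed even smooth probability density, rescaled to
have support in $[-h,h]$. Take
\[
\py(t)=(\varphi*\py_0)(t+h),\qquad \ps(t)=(\varphi*\ps_0)(t-h),\qquad
K=\varphi*\varphi*K_0 .
\]
By Lemma \ref{corr}, both $D\pl$ and $D\ps$ have autocorrelation $K$. Also
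\begin{equation}\label{KX}
|K'|\le\sigma K,\qquad
X(\theta):=[D\ps,D\pl](\theta)\ge2\epsilon K(\theta+2h)\ge2\epsilon e^{-h}K(\theta).
\end{equation}
The Fourier transforms of $D\pl$ and $D\ps$ have the common modulus
$a(\omega)=|\hat\varphi|/|1+w|\le2|\hat\varphi|/|w|$. Since $|w|\ge\frac12$ and
$|1+r_{12}w|\ge\frac12$, the formulas \eqref{prof} give
\begin{align*}
D\px-\delta D\pp&=D\ps-(r_{12}D^2\ps+r_{22}D^2\pl+\delta D\pl)+e_1,\\
D\pp-\delta D\px&=D\pl-(r_{11}D^2\ps+r_{12}D^2\pl+\delta D\ps)+e_2 .
\end{align*}
The transforms of the terms in parentheses are $O(\delta|w|)a$, and those of
$e_1,e_2$ are $O(\delta^2|w|^2)a$. By Plancherel's theorem, the terms of $\Gamma$
beyond first order are bounded by a constant times
\[
\int(\delta^2|w|^2+\delta^4|w|^4)a^2\,d\omega=O(\delta^2/h)=O(\delta^{3/2}).
\]
For the remaining terms use $[Dg_1,g_2]=D^*[g_1,g_2]$ and $[g_1,Dg_2]=D[g_1,g_2]$.
This yields
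\begin{equation}\label{key}
\Gamma=(1+2\rho r_{12})X-2\delta K+r_{11}(\rho K-K')+r_{22}(\rho K+K')+O(\delta^{3/2}).
\end{equation}
The terms with $r_{11}$ and $r_{22}$ are nonnegative by \eqref{KX}, because
$\sigma<\rho$. Furthermore $0\le K\le\frac32$, and $K\ge\frac12$ on $[-1,1]$. Hence
\begin{equation}\label{margin}
\Gamma\ge2(\epsilon-\delta)K-O(\delta^{3/2})
\ge C_0\delta^{3/2}\mathbf 1_{[-1,1]}-O(\delta^{3/2}).
\end{equation}
The same Fourier bounds show that $D\px,D\pl,D\pp$ have $L^2$ norm $O(1)$, and that
$D^2\px,D^2\pl$ have $L^2$ norm $O(h^{-1/2})$.

Apply Lemma \ref{real} with $\gamma=\frac16$ and $\Lambda=O(h^{-3})$. For small
$\delta$ one can fix $N$, independently of $\rho\in\mathcal I$ and $\bar R$, so
that the error in that lemma is at most $\delta^2$. This gives a solution
$\bar z=(\bar x,\bar\lambda)$, $\bar p$, $\bar s$ of \eqref{sys} for the metric
$\bar R\otimes I_N$. For this solution, the left side of \eqref{kernel} is at least
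the right side of \eqref{margin} evaluated at $\tau-t$, and
\begin{equation}\label{sizes}
|\dot{\bar z}|_\rho+|\dot{\bar p}|_\rho=O(1),\qquad
|\ddot{\bar z}|_\rho=O(\delta^{-1/4}).
\end{equation}

\emph{Step 2: coordinates on which $R$ is nearly scalar.}
Let $\eta>0$, and let $R^{ij}$ be the $2\times2$ submatrix of $R$ with rows
$(x_i,\lambda_i)$ and columns $(x_j,\lambda_j)$. Since $\norm{R}\le1$, each $i$ has
at most $2/\eta^2$ indices $j$ with $\norm{R^{ij}}>\eta$. By the pigeonhole
principle, a fraction of the indices that depends only on $\eta$ have their
matrices $R^{ii}$ within $\eta$ of one another. If $m$ is large in terms of $N$
and $\eta$, a greedy choice among these indices gives a set $S$ of size $N$ on
which the principal submatrix of $R$ is
\[
R_S=\bar R\otimes I_N+E,\qquad \norm{E}\le N\eta .
\]
Here $\bar R$ is one of the $R^{ii}$, so Step 1 applies to it.

\emph{Step 3: exact equations on $S$.}
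Let $B=(R_S)_{21}$. The slack $\bar s$ is retained under $R_S$ if $\bar x$ is
replaced by $\bar x+e$, where
\begin{equation}\label{correct}
e+B\dot e=-(E\dot{\bar z})_\lambda .
\end{equation}
This equation can be resonant, and $\rho$ is chosen to avoid that. Let
$b_1,\dots,b_N$ be the eigenvalues of $B$. Choose $\rho\in\mathcal I$ at distance
at least $|\mathcal I|/(3N)$ from every $\operatorname{Re}(1/b_j)$ with $b_j\ne0$.
Treating the cases $|wb_j|\le\frac12$ and $|wb_j|>\frac12$ separately gives
$|1+wb_j|\ge|\mathcal I|/(6N|w|)$ for all $w=i\omega-\rho$. Therefore
\[
\norm{(I+wB)^{-1}}\le\frac{\norm{I+wB}^{N-1}}{|\det(I+wB)|}
\le\big(18N|w|^2/|\mathcal I|\big)^N .
\]
The Fourier coefficients of the smooth periodic curve $e^{\rho t}\dot{\bar z}$
decay faster than any power, uniformly in $\rho$ and $\bar R$. So Fourier series
give a smooth real solution of \eqref{correct} with $e^{\rho t}e(t)$ periodic.
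This solution has $|\dot e|_\rho+|\ddot e|_\rho\le M_1\eta$, where $M_1$ does not
depend on $R$, $m$ or $\eta$. Fix $\eta$ so that
$|\dot e|_\rho+|\ddot e|_\rho+|E\ddot{\bar z}|_\rho\le\delta^2$, and then fix $m$
as in Step 2.

\emph{Step 4: the other coordinates.}
Let $z'=(\bar x+e,\bar\lambda)$, extended by zero outside $S$. Its slack
$s'=x'+(R\dot z')_\lambda$ equals $\bar s$ on $S$, but may be negative elsewhere.
Let $g$ be the part of $e^{\rho t}s'$ outside $S$. By \eqref{sizes},
$\norm{g}=O(\delta)$ and $\norm{\dot g}=O(\delta^{3/4})$. Put
$u_j=\max_t|g_j(t)|$ for $j\notin S$, and $u_j=0$ for $j\in S$. Summing the
inequalities $u_j^2\le P^{-1}\int_0^Pg_j^2+2\int_0^P|g_j\dot g_j|$ gives
\[
\norm{u}^2=O(\delta^2+P\delta^{7/4})=O(\delta^{3/2}).
\]
Now define
\[
x=x'+e^{-\rho t}(I-\rho R_{21})^{-1}u,\qquad \lambda=\lambda',\qquad
p=\lambda-(R\dot z)_x .
\]
The slack of $z=(x,\lambda)$ is $s'+e^{-\rho t}u$. It equals $\bar s$ on $S$, and
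it is nonnegative outside $S$, where $y=0$. Thus \eqref{sys} holds exactly for $R$.

Note that $(I-\rho R_{21})^{-1}u=u+O(\delta^{7/4})$. On $S$, the curves
$\dot x,\dot p$ therefore differ from $\dot{\bar x},\dot{\bar p}$ by
$O(\delta^{7/4})$ in $|\cdot|_\rho$. Outside $S$, both are $O(\delta^{3/4})$ in
$|\cdot|_\rho$, by \eqref{sizes} and the bound on $u$. So the left side of
\eqref{kernel} differs from that of Step 1 by $O(\delta^{3/2})$, and it is at least
\[
C_0\delta^{3/2}\mathbf 1_{|t-\tau|\le1}-C_1\delta^{3/2}
\]
for an absolute constant $C_1$. With $C_0=7C_1$, Lemma \ref{fit} supplies the cost.
\end{proof}

\subsection{One problem for all metrics}\label{one}
\begin{lemma}\label{univ}
For every $m$ there are $f_\infty,f_0\in\F^0$, with $f_\infty$ smooth and $f_0$
smooth away from the origin, such that:
\begin{enumerate}
\item for the cost $f_\infty$, every $\rho$-slow constant metric has exponent at
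most $\rho$;
\item for the cost $f_0$, every continuous metric whose value $R(0)$ is
$\rho$-slow has exponent at most $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give $\F^0$ the topology of locally uniform convergence of gradients, which is
separable and metrizable. Let $q=\frac12\norm{\cdot}^2$. The first claim is that
the smooth $g\in\F^0$ for which $g-q$ has compact support in
$\R^m\setminus\{0\}$ are dense.

Mollification, subtraction of an affine function and a convex combination with $q$
approximate any member of $\F^0$ by a smooth $\tilde g\in\F^0$ whose Hessian has
spectrum in a compact subinterval of $(\delta,1/\delta)$. With $\psi$ as in
Lemma \ref{real}, put
\[
g=q+\psi(\ell^{-1}\log\norm{x})(\tilde g-q).
\]
Since $\tilde g-q=O(\norm{x}^2)$ and $\nabla(\tilde g-q)=O(\norm{x})$, the Hessian
of $g$ is within $O(1/\ell)$ of a convex combination of $I$ and
$\nabla^2\tilde g$. So $g\in\F^0$ for large $\ell$, and $g\to\tilde g$ as
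$\ell\to\infty$. This proves the claim.

Let $(g_j)$ run through a countable dense set of such functions, visiting each
infinitely often. Let $\mathcal A_j$ be a closed annulus that contains the support
of $g_j-q$ and the set $\{1/j\le\norm{x}\le j\}$. Choose scales $a_j>0$ so that the
annuli $a_j\mathcal A_j$ are pairwise disjoint, and put
\[
f(x)=q(x)+\sum_ja_j^2(g_j-q)(x/a_j).
\]
Annuli escaping to infinity define $f_\infty$, and annuli shrinking to the origin
define $f_0$. Both functions lie in $\F^0$ and have the stated smoothness. The
rescaled cost $a_j^{-2}f(a_j\,\cdot)$ equals $g_j$ on $\mathcal A_j$. Hence every
$g\in\F^0$ is the limit of a subsequence of these rescaled costs.

Suppose that \eqref{ges} holds for $f$ and $R$, with constant $M$ and exponent
$\rho'$. Fix $g\in\F^0$ and $z_0\in\Omega$, and let $z_j$ be a solution starting at
$a_jz_0$. Because $\Omega$ is a cone, $z_j/a_j$ solves \eqref{pd} for the rescaled
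cost and the metric $R(a_j\,\cdot)$. Its norm is at most
$Me^{-\rho't}\norm{z_0}$. In both cases of the lemma, along the subsequence, these
vector fields converge uniformly on bounded sets to the Lipschitz vector field of
$g$ and $R(0)$. By Gronwall's inequality, the solution of the limit system from
$z_0$ obeys the same bound. Since $g$ and $z_0$ are arbitrary and $R(0)$ is
$\rho$-slow, $\rho'\le\rho$.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $0<\mu<L$, there are a
dimension $m$ and a cost $f\in\F_{\mu,L}$ on $\R^m$ with the following property.
For the problem of minimizing $f(x)$ subject to $x\ge0$, every continuous
Riemannian metric $R$ and every $\alpha>0$ satisfy
\[
\varrho(R,\alpha)\le\rho_*(\kappa)+C\kappa^{-3/4}.
\]
There is also a $C^\infty$ cost in $\F_{\mu,L}$ for which this bound holds for
every constant metric. Consequently,
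\[
\inf_{(f,A,b)}\ \sup_{R,\alpha}\ \varrho(R,\alpha)
=\frac12+\kappa^{-1/2}+O(\kappa^{-3/4}),
\]
where the infimum is over problems of all dimensions with $f\in\F_{\mu,L}$ and $A$
of full row rank, and the supremum is over continuous metrics and step sizes.
\end{theorem}
\begin{proof}
For small $\delta$, Lemma \ref{large} and Proposition \ref{small} give an $m$ for
which every constant metric is $(\frac12+\delta+2C_0\delta^{3/2})$-slow. Since
$\frac12+\delta\le\rho_*(\kappa)+\delta^3$, Lemma \ref{univ} gives both costs. For
the remaining values of $\delta$, the inequality $\dot\lambda\ge-\lambda$ shows
that $\varrho\le1$ for every $f\in\F^0$, and it suffices to enlarge $C$. The lower
estimate for the infimum is Theorem \ref{fast} with $R=I$.
\end{proof}

\begin{theorem}\label{exact}
For all $0<\mu<L$, with the infimum as in Theorem \ref{main},
\[
\inf_{(f,A,b)}\ \sup_{k>\norm{A},\ \alpha>0}\varrho(R_k,\alpha)
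=\inf_{(f,A,b)}\ \sup_{\alpha>0}\varrho(I,\alpha)
=\frac12+\frac{\sqrt\kappa}{\kappa+1}.
\]
The same holds if only $C^\infty$ costs are admitted.
\end{theorem}
\begin{proof}
Both infima are at least $\rho_*(\kappa)$ by Theorem \ref{fast}. Given
$\rho\in(\rho_*(\kappa),1)$, take $\eta$ and $m$ from Proposition \ref{scalar}.
Let $b=0$ and $A=-aI$ with $0<a^2\le\eta\mu L$. The metrics $R_k/\alpha$ and
$I/\alpha$ have scalar blocks, and their two diagonal blocks are equal. The
normalization \eqref{scale} with $c_1=(\mu L)^{-1/2}$ and $c_2=1/a$ turns them into
metrics with $r_{11}/r_{22}=a^2/(\mu L)\le\eta$. All of these are $\rho$-slow, and
Lemma \ref{univ} gives one smooth cost for which all their exponents are at most
$\rho$.
\end{proof}

\begin{remark}\label{disc}
Theorem \ref{main} fails for large $\kappa$ if the metric may be discontinuous at
$z^*$. Use the notation of the proof of Theorem \ref{fast}. For $z\ne z^*$, let
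$\tilde G=G(z)-G(z^*)$ and $d=-\tilde z-(\tilde G_x,0)$. Then
$-\ip{\tilde G}{d}=\ip{\pi}{\xi}+\norm{\tilde G_x}^2\ge c\norm{\tilde z}^2$. The matrix
\[
R(z)=I-\frac{dd^T}{\norm{d}^2}-\frac{\tilde G\tilde G^T}{\ip{\tilde G}{d}}
\]
is positive definite, is continuous away from $z^*$, and satisfies
$R(z)d=-\tilde G$. So \eqref{cs} holds with $\dot z=d$, $s=s^*$ and $y=\lambda^*$.
It follows that $\tilde\lambda(t)=e^{-t}\tilde\lambda(0)$ and
$\ddt\norm{\xi}\le-(1+\mu)\norm{\xi}+\norm{A^T\tilde\lambda}$, so the exponent is
at least $1$. This metric is built from the unknown saddle point.
\end{remark}

\section{Conclusions and discussion}
For smooth strongly convex problems with linear inequality constraints of full row
rank, the ceiling $\beta/2$ stated in \cite{source} can be raised to any value
below $\beta(\frac12+\frac{\sqrt\kappa}{\kappa+1})$. In the worst case over all
dimensions, the metrics proposed there can go no higher. No continuous Riemannian
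metric, even one designed for the given problem, adds more than
$O(\beta\kappa^{-3/4})$ to this worst-case value, which the Euclidean metric also
approaches.

It is not proved here that the term $C\kappa^{-3/4}$ can be removed for general
metrics. The examples have large dimension, and the best exponent in a prescribed
dimension is not determined. The results concern the exponent in continuous time.
A metric may still improve the constant $M$ in \eqref{ges} or the admissible step
of a discretization.

\end{document}
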